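# THE NUMBER OF POLICY REGIONS IN OPTIMAL SEARCH AND STOP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Ross's search-and-stop problem it is optimal either to search a box with the largest value of $\alpha_ip_i/c_i$ or to give that box up for good. We show that, even with two boxes, no fixed number of thresholds decides between these alternatives. If both detection probabilities equal $\alpha$, the number of intervals into which an optimal rule must divide the priors is, in the worst case, $(12/\alpha)^{1/3}+O(1)$ as $\alpha\to0$. If they may be any numbers in $[\alpha,1)$, it is $\alpha^{-1/2}+O(1)$. Both lower bounds hold with unit costs and with rewards whose ratio tends to one, although four intervals suffice when the rewards are equal. For every pair of detection probabilities in $(0,1)$ we determine the worst case within an absolute constant factor. A lower bound is also given for $m$ boxes.

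## 1. Introduction and Summary

We consider the following model of Ross [6]. One of $m$ boxes contains an object, box $i$ with probability $p_i$. Each search of box $i$ costs $c_i>0$. If the object is there, the search detects it with probability $\alpha_i$ and a reward $R_i>0$ is collected. The searcher may quit at any time, and wishes to minimize the risk, which is expected cost less expected reward. We assume $0<\alpha_i<1$ throughout and call $\alpha_ip_i/c_i$ the *index* of box $i$.

When quitting is forbidden, Blackwell (see [5]) showed that one should always search a box of largest index. Ross proved that with equal rewards one should either do this or stop. For general rewards he obtained a dichotomy: a box of largest index should be searched now or never. His theorem does not say in general which alternative holds.

Chew [1] found a condition under which a look-ahead rule solves the stopping problem in a related model. Kan [2] gave a counterexample to an intuitive conjecture about the policy regions of the search-and-stop model. This is the closest earlier work, and the discovery that these regions can be less simple than expected is Kan's. We know of no earlier result on how many there can be. For comparison, when a target moves between two boxes and there is no stopping, Li [3], completing work of MacPhee and Jordan [4], has proved that a single threshold is optimal.

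In this paper we determine how far Ross's dichotomy can be sharpened into a threshold rule. Let $m=2$. A *rule* assigns to each posterior vector $P=(p_1,p_2)$ one of three actions: search 1, search 2, or stop. Its *regions* are the maximal intervals of $p_2$ on which it is constant. Let $N$ be the least number of regions of a rule which is optimal from every prior. Thus ties cannot inflate $N$. Let $M(\alpha_1,\alpha_2)$ be the supremum of $N$ over all costs and all rewards with $R_1\le R_2$. Put

$$
\theta=\frac{\log(1-\alpha_1)}{\log(1-\alpha_2)},\qquad
\lambda=\sqrt{\frac{1-\alpha_1}{\alpha_1}\,\xi(1-\xi)},\qquad
\mu=\min\{\alpha_1^{-1/2},\alpha_2^{-1/3}\},
$$

where $\xi$ is the fractional part of $\theta$. Our main result is

$$
\max\{2\lambda-2,\ \mu/2\}\ \le\ M(\alpha_1,\alpha_2)\ \le\ 2\lambda+67\mu .
$$

For fixed $\theta$ and $\alpha_2\to0$, the worst case therefore has order $\alpha_2^{-1/2}$ if $\theta$ is not an integer, and order $\alpha_2^{-1/3}$ if it is. We also prove that, as $\alpha\to0$,

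$$
M(\alpha,\alpha)=(12/\alpha)^{1/3}+O(1),\qquad
\sup_{\alpha\le\alpha_1,\alpha_2<1}M(\alpha_1,\alpha_2)=\alpha^{-1/2}+O(1).
$$

The second section reduces the two-box problem to deciding when to give up box 1. The third writes the return from searching that box as a smooth trend plus a small periodic term. The fourth constructs examples in which the periodic term decides the action many times in succession. The fifth gives the matching upper bounds. The last section extends the construction to $m$ boxes, where we prove only a lower bound.

## 2. Optimal Strategy

A strategy is a finite or infinite sequence of boxes, followed until the object is found. Let $f(P)$ be the minimal risk. Call an action optimal at $P$ if some optimal strategy begins with it. We use the following results of [6], numbered as in the report.

**(R1)** Optimal strategies exist, and a rule which takes an optimal action at every state is optimal (Section 2).

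**(R2)** The set of states at which stopping is optimal is convex (Corollary 3.2).

**(R3)** If box $i$ has the largest index, then either some optimal strategy begins with $i$, or no optimal strategy ever searches $i$. The first alternative holds if $\alpha_ip_iR_i\ge c_i$. If the index of $i$ is strictly largest and some optimal strategy searches $i$, then every optimal strategy begins with $i$ (Theorem 5.2 and Corollary 5.3).

Until Section 6 we take $m=2$ and write

$$
a=\alpha_1,\quad b=\alpha_2,\quad r=1-a,\quad q=1-b,\quad K_i=c_i/\alpha_i .
$$

Thus $r=q^\theta$. Define $\sigma$ and $\rho$ by

$$
R_1=K_1+\sigma K_2,\qquad R_2=K_2+\rho K_1. \tag{1}
$$

At a given stage, let $K_1u$ and $K_2v$ be the probabilities that the object is still undetected and lies in box 1 and box 2 respectively. A search of box 1 adds $aK_1uR_1-c_1(K_1u+K_2v)$ to the expected net return, and similarly for box 2. Measuring returns in units of $K_1K_2$, we get

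$$
\begin{aligned}
&\text{search 1 returns } a(\sigma u-v)\text{ and replaces } u \text{ by } ru,\\
&\text{search 2 returns } b(\rho v-u)\text{ and replaces } v \text{ by } qv.
\end{aligned} \tag{2}
$$

By homogeneity we may take as the state the ratio $t=v/u$ of the two indices. It is an increasing function of $p_2$.

Let $W(t)$ be the optimal return from $(u,v)=(1,t)$, so that $f(P)=-K_2p_1W(t)$. It is a finite supremum of affine functions, and so is convex and continuous for $t>0$. The best return without ever searching box 1 is

$$
H(t)=\sum_{n\ge0}b(\rho tq^n-1)^+ .
$$

**Lemma 2.1:** If $R_1\le R_2$ and $\rho\le1$, then $N\le4$.

**Proof:** We have $R_1\le R_2\le K_1+K_2$, so $\sigma\le1$ as well. For $t\le1$ we have $H(t)=0$, and by (R3) it is optimal to search 1 or to stop. By symmetry, for $t\ge1$ it is optimal to search 2 or to stop. Now apply (R1) and (R2). Q.E.D.

From now on suppose $\rho>1$. The points $q^j/\rho$, for integers $j$, will be called *corners*. The closed intervals between consecutive corners will be called *cells*. The function $H$ is affine on each cell. Put

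$$
\begin{aligned}
E(t)&=W(t)-H(t),\\
d(t)&=a(\sigma-t)+rH(t/r)-H(t),\\
C(t)&=d(t)+rE(t/r).
\end{aligned}
$$

Then $E\ge0$, and $H+C$ is the best return among strategies which begin with box 1.

**Lemma 2.2:**

(a) If $t\ge1$, then searching 2 is optimal and $E(t)=E(qt)$.

(b) If $t\le1$, then $E(t)=C(t)^+$. Searching 1 is optimal if $C(t)\ge0$. If $C(t)\le0$, it is optimal to search 2 when $\rho t>1$ and to stop when $\rho t\le1$.

(c) Let $t<1$. If $C(t)>0$, the only optimal action is to search 1. If $C(t)<0$ and $\rho t>1$, the only optimal action is to search 2.

**Proof:** The condition $\alpha_2p_2R_2\ge c_2$ is equivalent to $\rho t\ge1$. So for $t\ge1$, (R3) gives $W(t)=b(\rho t-1)+W(qt)$. The function $H$ satisfies the same equation, which proves (a).

For $t\le1$, (R3) gives $W=\max\{H,H+C\}$, which proves (b).

If $C(t)>0$, an optimal strategy must search box 1 at some time, and the last part of (R3) applies. If $C(t)<0$ and $\rho t>1$, then $H(t)$ exceeds both $H(t)+C(t)$ and $0$. This proves (c). Q.E.D.

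Let $I=[q/\rho,1]$. For $t\in I$, let $\varphi(t)$ be the first member of $t/r,\ qt/r,\ q^2t/r,\dots$ which is at most 1. Then $\varphi$ maps $I$ into $I$, and $[q,1]$ into $[q,1]$. Define

$$
A_k(t)=\sum_{0\le i<k}r^i\,d(\varphi^i(t)),\qquad 1\le k\le\infty .
$$

For finite $k$ we have

$$
A_{k+k'}(t)=A_k(t)+r^kA_{k'}(\varphi^k(t)). \tag{3}
$$

The *index strategy* never stops and always searches a box of largest index, preferring box 1 in a tie.

**Lemma 2.3:** For $t\in I$,

$$
C(t)=\sup_{1\le k<\infty}A_k(t)\ \ge\ A_\infty(t),
$$

and the return of the index strategy is $H(t)+A_\infty(t)$.

**Proof:** Lemma 2.2 gives $C(t)=d(t)+r\,C(\varphi(t))^+$. Iterating,

$$
C(t)=\max\{A_1(t),\dots,A_{k-1}(t),\ A_k(t)+r^kC(\varphi^k(t))^+\}.
$$

Since $C$ is bounded on $I$, the first assertion follows as $k\to\infty$.

The return $V$ of the index strategy is also bounded on $I$. It satisfies $V(t)=a(\sigma-t)+rV(t/r)$ for $t\le1$, and $V(t)=b(\rho t-1)+V(qt)$ for $t>1$. Hence $(V-H)(t)=d(t)+r(V-H)(\varphi(t))$ on $I$, and iteration gives $V-H=A_\infty$. Q.E.D.

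## 3. The Return from Searching the First Box

Let $\beta=-\log q$ and $\gamma=b/\beta$, and put

$$
\psi(z)=1-z+\gamma\log z .
$$

This function is strictly concave and vanishes at $q$ and $1$. Its maximum is $w^*=\psi(\gamma)$, and $q<\gamma<1$. Also

$$
\psi(z)-\psi(qz)=b(1-z). \tag{4}
$$

Let $w$ be the function on $(0,\infty)$ which equals $\psi$ on $[q,1]$ and satisfies $w(qz)=w(z)$. It is continuous, and $0\le w\le w^*$. Let $\chi$ equal $\psi$ on $(0,1]$ and $w$ on $[q,\infty)$. Finally put

$$
\kappa=\sigma+\gamma\log\rho-\frac{rb\theta}{a},\qquad \omega=\frac ra\,w(1/r). \tag{5}
$$

**Lemma 3.1:** For $t\in I$ and $1\le k\le\infty$,

$$
A_k(t)=\sum_{i<k}ar^i\big[\kappa+\chi(t/r^i)\big]+r^kw(\rho t/r^k)-w(\rho t), \tag{6}
$$

where the term containing $r^k$ is omitted if $k=\infty$. If $t$ and $qt$ both lie in $I$, then

$$
A_k(qt)=A_k(t)-ab\sum_{i<k}(r^i-t)^+ . \tag{7}
$$

Moreover, for $t\in I$,

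$$
d(t)\le a\big[\kappa+\psi(t)+\omega\big],\quad\text{with equality at corners.} \tag{8}
$$

**Proof:** For $t\ge q/\rho$ we have

$$
H(t)=w(\rho t)-\psi(\rho t). \tag{9}
$$

Indeed, both sides vanish when $q\le\rho t\le1$. By (4), both satisfy $g(t)-g(qt)=b(\rho t-1)$ when $\rho t\ge1$.

Since $\psi(z)-r\psi(z/r)=a+a\gamma\log z-rb\theta$, it follows that

$$
d(t)=a[\kappa+\psi(t)]+rw(\rho t/r)-w(\rho t),\qquad t\ge q/\rho .
$$

This gives equality in (8) at every corner $t\ge q/\rho$. On a cell, $d$ is convex, because $H(t/r)$ is convex and $H(t)$ is affine. So $d-a\psi$ is convex there, and (8) follows.

The point $\varphi^i(t)$ equals $t/r^i$ if $t/r^i\le1$. Otherwise it lies in $(q,1]$ and is $t/r^i$ times a power of $q$. Therefore $\psi(\varphi^i(t))=\chi(t/r^i)$, and the terms in $w$ telescope to give (6).

Finally, $\chi(z)-\chi(qz)=b(1-z)^+$, which gives (7). Q.E.D.

We next estimate the periodic term.

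**Lemma 3.2:** For $0<\eta\le1$,

$$
0\le w(q^\eta)-\tfrac12\eta(1-\eta)b^2\le(1-\eta)b^3. \tag{10}
$$

Furthermore,

$$
\frac{b^2}8\le w^*\le\min\Big\{b^2,\ \frac{b^2}8+b^3\Big\},\qquad
\lambda^2\le\frac{r\theta}a\le\frac1\beta\le\frac1b,\qquad
\frac{\lambda^2b^2}2\le\omega\le\frac{\lambda^2b^2}2+b^2. \tag{11}
$$

**Proof:** By the binomial series,

$$
w(q^\eta)=1-(1-b)^\eta-\eta b=\sum_{n\ge2}e_nb^n,
$$

where $e_n\ge0$, $e_2=\eta(1-\eta)/2$, and $\sum_{n\ge2} e_n=1-\eta$. This proves (10) and the bounds on $w^*$.

The middle chain in (11) follows from $\xi\le\theta$ and $a/r=e^{\theta\beta}-1\ge\theta\beta$.

For the last chain, apply (10) to $w(1/r)=w(q^{1-\xi})$ and use $r\xi/a\le1/b$. Q.E.D.

The loss accumulated by repeated use of (7) is measured by

$$
D(y)=ab\sum_{i\ge0}(r^i-y)^+,\qquad \Phi(n)=\sum_{l=1}^nD(q^l).
$$

Note that $D$ is nonincreasing.

**Lemma 3.3:**

(a) $\Phi(n)\le b^2(an^2+bn^3)$. In particular, $\Phi(n)<w^*$ if $n\le\mu/4$.

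(b) $\Phi(n)\ge2w^*$ for some integer $1\le n\le18\mu$.

(c) Let $a=b=\alpha$ and $L=(3/(2\alpha))^{1/3}$. There is an absolute integer constant $n_0$ such that, for all small $\alpha$,

$$
\Phi(\lfloor L\rfloor-n_0)<2w^*-\alpha^3,\qquad \Phi(\lceil L\rceil+n_0)\ge2w^* .
$$

**Proof:** For $0<y\le1$ put $F(y)=\int_y^1(1-y/x)\,dx$. The term $a(r^i-y)^+$ equals $(r^i-r^{i+1})(1-y/r^i)^+$. It is at least the integral of $(1-y/x)^+$ over $[r^{i+1},r^i]$. For $i\ge1$ it is at most the integral over $[r^i,r^{i-1}]$. Hence

$$
\max\{a(1-y),F(y)\}\le D(y)/b\le a(1-y)+F(y).
$$

For $y\le x\le1$ we have $x-y\le1-y/x\le\min\{1-y,\ x^{-1}\log(x/y)\}$. Thus

$$
\tfrac12(1-y)^2\le F(y)\le\min\{(1-y)^2,\ \tfrac12\log^2y\}.
$$

We also use

$$
\frac{lb}{1+lb}\le1-q^l\le lb. \tag{12}
$$

(a) These bounds give $D(q^l)\le b^2(al+bl^2)$, and we sum over $l$. If $n\le\mu/4$, then $an^2+bn^3\le\frac1{16}+\frac1{64}<\frac18$.

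(b) Since $\mu b\le1$, every integer $l\ge\mu$ has $1-q^l\ge\mu b/2$. One of $a\mu^2$ and $b\mu^3$ equals 1, so

$$
D(q^l)\ge\frac{b^2}\mu\max\Big\{\frac{a\mu^2}2,\frac{b\mu^3}8\Big\}\ge\frac{b^2}{8\mu}.
$$

Take $n=\lceil\mu\rceil+\lceil16\mu\rceil-1\le18\mu$. Then $\Phi(n)\ge2b^2\ge2w^*$.

(c) Here $\beta=\alpha+O(\alpha^2)$, and the same bounds give $D(q^l)=\frac12\alpha^3l^2+O(\alpha^3l)$ for $l\le\alpha^{-1/2}$. Thus $\Phi(n)=\frac16\alpha^3n^3+O(\alpha^3n^2)$ in this range. By (11), $2w^*=\frac16\alpha^3L^3+O(\alpha^3)$. So for $L/2\le n\le2L$,

$$
\Phi(n)-2w^*=\tfrac16\alpha^3\big[n^3-L^3+O(L^2)\big].
$$

Since $|n^3-L^3|\ge|n-L|L^2$, the result follows. Q.E.D.

## 4. Counter-Examples

We shall choose the rewards so that giving up box 1 is barely optimal at one state close to $t=1$. By (7) it is then optimal at the corresponding point of each lower cell in $I$. At many of the corners between these points, searching box 1 will still be strictly better.

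Let

$$
B(t)=\sum_{i\ge0}ar^iw(t/r^i).
$$

This function is continuous, $B(qt)=B(t)$, and $0\le B\le w^*$. Choose $\tau\in[q,1)$ minimizing $B$. Let $\tau'$ be the point of $[q,1)$ which is $\tau/\gamma$ times a power of $q$. Then $\tau'\ne\tau$. Put

$$
\Gamma=w^*+B(\tau')-B(\tau)\ \ge\ w^* .
$$

Given an integer $n\ge0$ and $0<\varepsilon\le w^*$, set

$$
\rho=\frac{\gamma}{\tau q^{n+1}},\qquad \kappa=w^*-B(\tau)-\varepsilon, \tag{13}
$$

and determine $\sigma$ from (5).

Then $\rho>1$. By (11), $\sigma<w^*+\gamma=1+\gamma\log\gamma<1$. For any costs, (1) therefore gives $R_1<K_1+K_2<R_2$. We have $R_1>0$ if $\sigma\ge0$, and in any case if $c_1/c_2$ is large enough. So (13) is realized by an admissible problem.

**Theorem 4.1:** Suppose that $n(n+1)<\lambda^2$ or that $\Phi(n)<\Gamma$. For all sufficiently small $\varepsilon$ and for $j=0,\dots,n$, the only optimal action in problem (13) is

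(a) to search 2 at $t=q^j\tau$;

(b) to search 1 at $t=q^j\tau'$.

Consequently $N\ge2n+2$.

**Proof:** All these states lie in $[q^{n+1},1)$. This interval is contained in $I$, because $\rho q^{n+1}=\gamma/\tau>q$. By (13), $w(\rho\tau)=w^*$, and each $q^j\tau'$ is a corner.

For $t\in[q,1]$, (6) gives

$$
A_\infty(t)=[B(t)-B(\tau)]+[w^*-w(\rho t)]-\varepsilon\ \ge\ -\varepsilon. \tag{14}
$$

In particular $A_\infty(\tau)=-\varepsilon$ and $A_\infty(\tau')=\Gamma-\varepsilon$. By (7), for $t\in[q,1]$ and $0\le j\le n$,

$$
A_\infty(q^jt)=A_\infty(t)-\sum_{l=0}^{j-1}D(q^lt)\ \ge\ A_\infty(t)-\Phi(n). \tag{15}
$$

(a) By (3) and (14), for every finite $k\ge1$,

$$
A_k(\tau)=A_\infty(\tau)-r^kA_\infty(\varphi^k(\tau))\le-\varepsilon+r^k\varepsilon\le-a\varepsilon .
$$

So $C(q^j\tau)\le-a\varepsilon$, by (7) and Lemma 2.3. Also $\rho q^j\tau\ge\gamma/q>1$. Lemma 2.2(c) now applies.

(b) By (14) and (15),

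$$
C(q^j\tau')\ge\Gamma-\Phi(n)-\varepsilon .
$$

For a second bound, note that $\kappa\ge-\varepsilon$ and $\psi(\tau')\ge0$. By (4) and (12),

$$
\psi(q^j\tau')\ge-b\sum_{l=1}^j(1-q^l)\ge-\tfrac12b^2n(n+1).
$$

Equality in (8), together with (11), gives

$$
C(q^j\tau')\ge d(q^j\tau')\ge a\Big[\tfrac12b^2\big(\lambda^2-n(n+1)\big)-\varepsilon\Big].
$$

By hypothesis one of these two bounds is positive for small $\varepsilon$, and Lemma 2.2(c) applies.

Since $\tau$ and $\tau'$ are distinct points of $[q,1)$, the two sequences of states interlace. Hence $N\ge2n+2$. Q.E.D.

**Example 1:** Let the boxes differ only in their rewards, with $\alpha_1=\alpha_2=\alpha$ and $c_1=c_2=1$. Then $B=w$, $\tau=q$ and $\tau'=q/\gamma$. The rewards determined by (13) are

$$
R_1=\frac{3-\gamma-\varepsilon}{\alpha}-(n+3),\qquad
R_2=\frac{1+\gamma(1-\alpha)^{-n-2}}{\alpha}.
$$

Write $\gamma=q^\eta$. By (10),

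$$
w(\tau')=w(q^{1-\eta})\ge\tfrac12\eta(1-\eta)\alpha^2\ge w^*-\alpha^3 .
$$

Thus $\Gamma\ge2w^*-\alpha^3$. For small $\alpha$, Lemma 3.3(c) allows $n=\lfloor L\rfloor-n_0$, and we obtain

$$
N\ge(12/\alpha)^{1/3}-O(1).
$$

**Example 2:** Let $\alpha_1=\alpha$, $1-\alpha_2=(1-\alpha)^2$ and $c_1=c_2=1$. Then $\theta=\frac12$ and $\lambda^2=(1-\alpha)/(4\alpha)$. For small $\alpha$ take $n=\lfloor\lambda\rfloor-1$. This gives

$$
N\ge\alpha^{-1/2}-O(1).
$$

In both examples $nb\to0$ as $\alpha\to0$. Hence $\rho\to1$, $\kappa\to0$ and $rb\theta/a\to1$, and so $\sigma\to1$. The rewards are therefore positive for small $\alpha$, and $R_2/R_1\to1$.

With equal rewards, Theorem 5.4 of [6] says that it is optimal to search a box of largest index or to stop. By (R2), four regions then suffice. The examples show that no bound on $N$ holds under the hypothesis $R_1\le R_2\le(1+\delta)R_1$ alone, however small $\delta>0$ is.

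## 5. Main Theorems

We now show that the examples cannot be substantially improved. Continue to assume $\rho>1$, and let

$$
Z=\{t\in[1/\rho,1]:C(t)\le0\}=\{t\in[1/\rho,1]:E(t)=0\}.
$$

If $Z$ is not empty, let $s$ be its largest point.

**Lemma 5.1:** If $Z$ is empty, then $N\le5$. If $Z$ is not empty and contains every $t$ with $1/\rho\le t\le q^ns$, where $n\ge0$ is an integer, then $N\le2n+9$.

**Proof:** Consider the following rule.

- On $[0,1/\rho]$, stop where stopping is optimal and otherwise search 1.
- On $(1/\rho,1]$, search 2 at points of $Z$ and otherwise search 1.
- For $t>1$, including the state $p_1=0$, search 2.

It is optimal by Lemma 2.2 and (R1), with (R3) covering $p_1=0$. By (R2) it has at most three regions in the first range. It has one in the last. This settles the case of empty $Z$.

On each cell, $E$ is nonnegative and convex, so its zeros there form an interval. Since $n+1$ cells cover $[q^ns,s]$, the set $Z$ is a union of at most $n+2$ intervals. The middle range therefore contains at most $2n+5$ regions. Q.E.D.

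**Lemma 5.2:** Suppose $Z$ is not empty, and let $J=\lceil\lambda\rceil+9$. Then

(a) $E(t)+w(\rho t)\le2w^*$ for $1/\rho\le t\le s$;

(b) $\kappa+\psi(t)\le-\omega$ and $d(t)\le0$ for $1/\rho\le t\le q^Js$.

**Proof:** (a) Choose $s'=q^js$, with $j\ge0$, such that $qs'\le t\le s'$. Both $s'$ and $qs'$ lie in $I$. By (7) and Lemma 2.3, $E$ vanishes at both. For $x\in[qs',s']$, (9) gives

$$
E(x)+w(\rho x)-\psi(x/s')=W(x)+\big[\psi(\rho x)-\psi(x/s')\big].
$$

The bracket is affine in $x$, so the left side is convex. It is at most $w^*$ at both endpoints, and hence at $t$. Since $\psi\le w^*$, (a) follows.

(b) By concavity of $\psi$ and nonnegativity of $w$, every $z\ge s$ satisfies

$$
\chi(z)\ge\min\{\psi(s),0\}\ge\psi(s)-w^* .
$$

Since $A_\infty(s)\le C(s)\le0$, (6) gives

$$
\kappa+\psi(s)\le2w^*\le2b^2 .
$$

Write $t=sy$ with $y\le q^J$. Then

$$
\psi(t)-\psi(s)=s(1-y)+\gamma\log y\le\psi(y)\le\psi(q^J).
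$$

By (4) and (12),

$$
-\psi(q^J)=b\sum_{l=0}^{J-1}(1-q^l)\ge\frac{b^2J(J-1)}{2(1+Jb)}.
$$

Now $\lambda^2b\le1$ and $J(J-8)\ge(\lambda+9)(\lambda+1)\ge\lambda^2+6$. Hence

$$
(\lambda^2+6)(1+Jb)\le\lambda^2+6+7J\le J(J-1).
$$

It follows that $-\psi(q^J)\ge\frac12\lambda^2b^2+3b^2\ge\omega+2b^2$. Thus $\kappa+\psi(t)\le-\omega$, and (8) gives $d(t)\le0$. Q.E.D.

Part (b) shows that a single search of box 1 is unprofitable on $[1/\rho,q^Js]$. A long run of such searches might still pay, by carrying the state to a place where searching is profitable. The next lemma limits this possibility.

**Lemma 5.3:** Let $R_1\le R_2$, and let $\ell\ge1$ be an integer such that either

(i) $\Phi(\ell)\ge2w^*$, or

(ii) $\theta\le1$ and $(1-q^\ell)\omega\ge2w^*$.

Then $N\le2\lambda+2\ell+31$, whatever the value of $\rho$.

**Proof:** By Lemmas 2.1 and 5.1 we may assume that $\rho>1$ and that $Z$ is not empty. By Lemma 5.1 with $n=J+\ell+1$, it suffices to prove that

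$$
A_k(t)\le0\quad\text{for all finite } k\ge1 \text{ and all } 1/\rho\le t\le q^{J+\ell+1}s .
$$

Let $k_0$ be the least integer with $r^{k_0}\le q^\ell$. For $i<k_0$ we have $\varphi^i(t)=t/r^i\le q^Js$. So Lemma 5.2(b) gives $A_k(t)\le0$ for $k\le k_0$. Now let $k>k_0$.

Under (i), put $t'=t/q^{\ell+1}$, so that $1/\rho\le t'\le s\le1$. By Lemma 5.2(a), $A_k(t')\le E(t')\le2w^*$. Applying (7) $\ell+1$ times,

$$
A_k(t)\le2w^*-ab\sum_{l=1}^{\ell}\sum_{i<k}(r^i-q^l)^+=2w^*-\Phi(\ell)\le0 .
$$

The equality holds because the terms with $i\ge k_0$ vanish.

Under (ii) we have $r\ge q$, so $r^{k_0}>q^{\ell+1}$. Hence $t''=t/r^{k_0}=\varphi^{k_0}(t)$ lies in $[1/\rho,s]$. By (3), (6) and both parts of Lemma 5.2,

$$
A_k(t)\le-(1-r^{k_0})\omega+r^{k_0}\big[w(\rho t'')+E(t'')\big]\le-(1-q^\ell)\omega+2w^*\le0 .
$$

Q.E.D.

**Theorem 5.4:** For all $0<\alpha_1,\alpha_2<1$,

$$
\max\{2\lambda-2,\ \mu/2\}\le M(\alpha_1,\alpha_2)\le2\lambda+67\mu .
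$$

In particular, $M$ is within absolute constant factors of $\lambda+\mu$. If $\theta\le3/4$, then also $M(\alpha_1,\alpha_2)\le2\lambda+287$.

**Proof:** For the lower bounds use Theorem 4.1. The choice $n=\lfloor\mu/4\rfloor$ is allowed by Lemma 3.3(a) and gives $M\ge\mu/2$. If $\lambda\ge1$, the choice $n=\lfloor\lambda\rfloor-1$ gives $M\ge2\lambda-2$. If $\lambda<1$, that bound is trivial.

Lemmas 3.3(b) and 5.3(i) give $M\le2\lambda+36\mu+31$. This is at most $2\lambda+67\mu$, since $\mu>1$.

Now let $\theta\le3/4$. If $b>1/128$, then $\mu<6$ and $36\mu+31<287$. If $b\le1/128$, then $r\ge q\ge\frac12$, $a\le\theta\beta$ and $\beta\le2b$. Thus

$$
\lambda^2=\frac{r\theta(1-\theta)}a\ge\frac1{16b},
$$

and $\omega\ge b/32$ by (11). By (12), $1-q^{128}\ge64b$. So $(1-q^{128})\omega\ge2b^2\ge2w^*$, and Lemma 5.3(ii) applies with $\ell=128$. Q.E.D.

**Theorem 5.5:** As $\alpha\to0$,

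(a) $M(\alpha,\alpha)=(12/\alpha)^{1/3}+O(1)$;

(b) $\displaystyle\sup_{\alpha\le\alpha_1,\alpha_2<1}M(\alpha_1,\alpha_2)=\alpha^{-1/2}+O(1)$.

Both lower bounds hold with $c_1=c_2=1$ and $R_2/R_1\to1$.

**Proof:** The lower bounds are Examples 1 and 2.

In (a) we have $\lambda=0$. Lemmas 3.3(c) and 5.3(i) give $M\le2L+O(1)$, and $2L=(12/\alpha)^{1/3}$.

In (b) we always have $\lambda^2\le1/(4\alpha)$. So $M\le\alpha^{-1/2}+287$ if $\theta\le3/4$.

If $3/4<\theta<5/4$, then $\xi(1-\xi)\le3/16$. If $\theta\ge5/4$, then $r/a\le1/(\theta b)\le4/(5\alpha)$ by (11). In both cases $\lambda^2\le1/(5\alpha)$, and so

$$
M\le\sqrt{4/5}\;\alpha^{-1/2}+67\alpha^{-1/3}.
$$

This is less than $\alpha^{-1/2}$ for small $\alpha$. Q.E.D.

These theorems concern exact optimality, and the differences in risk are small. By Lemma 5.2(a), giving up box 1 at any state in $[1/\rho,s]$ raises the risk by at most $2w^*K_2\le2\alpha_2c_2$.

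## 6. More Than Two Boxes

For $m$ boxes, let $X$ be the set of priors at which box 1 has strictly the largest index, but every optimal strategy begins by searching another box. This set is empty when the rewards are equal, by Theorem 5.4 of [6].

**Theorem 6.1:** Let $m\ge2$ and $n\ge1$ be integers, and let $\alpha>0$ satisfy $16(m-1)\alpha n^3<1$. There is a problem with $\alpha_i\equiv\alpha$, and with boxes $2,\dots,m$ identical in cost and reward, for which $X$ has at least $n^{m-1}$ connected components.

**Proof:** Put $\nu=m-1$. Take $\rho$ and $\sigma$ from (13) with $a=b=\alpha$, so that $\tau=q<\tau'=q/\gamma$. By Lemma 3.3(a) and (11),

$$
\nu\Phi(n)\le2\nu\alpha^3n^3<\alpha^2/8\le w^* .
$$

Fix $\varepsilon$ so small that Theorem 4.1 applies and

$$
\Delta=w^*-\nu\big(\varepsilon+\Phi(n)\big)>0 .
$$

For a small $\zeta>0$ let

$$
c_1=\alpha,\quad R_1=1+\nu\zeta\sigma,\qquad c_j=\alpha\zeta,\quad R_j=\zeta+\rho\quad(2\le j\le m).
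$$

Write the undetected probabilities as $u_1,\zeta u_2,\dots,\zeta u_m$, and measure returns in units of $\zeta$. A search of box 1 returns

$$
\sum_{j\ge2}\alpha(\sigma u_1-u_j),
$$

and a search of box $j\ge2$ returns

$$
\alpha(\rho u_j-u_1)-\zeta\alpha\sum_{l\ne1,j}u_l .
$$

Rescale the initial state to $(1,t_2,\dots,t_m)$. Here $t_j$ is the ratio of the index of box $j$ to that of box 1, and these ratios are continuous coordinates on $\{p_1>0\}$. By (2), the return of a strategy $\delta$ is

$$
\sum_{j\ge2}G(\delta^j,t_j)-\zeta Y,\qquad Y\ge0. \tag{16}
$$

In this formula $\delta^j$ is $\delta$ with all searches except those of boxes 1 and $j$ deleted, and $G$ is the two-box return. The quantity $Y$ is the sum of the terms $\alpha\sum_{l\ne1,j}u_l$ over all searches of boxes $j\ge2$.

The hyperplanes $t_j=q^i\tau'$ cut the cube $[q^n\tau',\tau']^\nu$ into $n^\nu$ blocks. Box 1 has strictly the largest index throughout the cube. We show that, for small $\zeta$, the set $X$ meets the interior of every block and the boundary of none.

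Each block has an interior point whose coordinates all have the form $q^i\tau$ with $0\le i<n$. At this point $C(t_j)<0<H(t_j)$ for every $j$, by the proof of Theorem 4.1. By (16), a strategy beginning with box 1 returns at most $\sum_j(H+C)(t_j)$. Consider instead the strategy which omits box 1 and searches each box $j$ as often as is needed to attain $H(t_j)$. This is at most $n+2$ times, so $Y\le\nu^2(n+2)$. For small $\zeta$ its return exceeds both $\sum_j(H+C)(t_j)$ and $0$. Hence the point belongs to $X$.

On the boundary of a block, some coordinate has the form $q^i\tau'$. By (14) and (15), every coordinate satisfies $A_\infty(t_j)\ge-\varepsilon-\Phi(n)$, and this particular coordinate satisfies $A_\infty(t_j)\ge w^*-\varepsilon-\Phi(n)$. So $\sum_jA_\infty(t_j)\ge\Delta$.

Let $\delta$ be the index strategy. Each $\delta^j$ is then the two-box index strategy. Whenever box $j$ is searched, $u_l\le u_j$ for all $l$, and therefore

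$$
Y\le\sum_{j\ge2}\sum_{i\ge0}\alpha\nu q^it_j\le\nu^2 .
$$

By Lemma 2.3 and (16), $\delta$ returns at least $\sum_jH(t_j)+\Delta-\zeta\nu^2$. A strategy which never searches box 1 returns at most $\sum_jH(t_j)$. So if $\zeta<\Delta/\nu^2$, every optimal strategy searches box 1, and by (R3) it begins there. The boundary point is therefore not in $X$.

It follows that the $n^\nu$ interior points lie in different components of $X$. Q.E.D.

For fixed $m$, the number of components can thus be at least a constant times $\alpha^{-(m-1)/3}$ as $\alpha\to0$. We do not know whether this exponent is best possible for $m\ge3$.
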